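# Prescribed ranges in the Brézis–Haraux-type approximation for subdifferentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct examples that mark the limits of the Brézis–Haraux-type approximation for subdifferentials due to Boţ, Grad and Wanka. For a proper convex lower semicontinuous function $f_0$ on a separable Banach space $X$, every set between $R(\partial f_0)$ and $\operatorname{dom}(f_0^*)$ equals $A^*(R(\partial f))$ for some factorization $f_0=f\circ A$ satisfying their constraint qualification. The intermediate Banach space can be chosen separable exactly when the set is weak\* analytic. For sums, let $X$ be separable and nonreflexive and let $F$ lie in a norm $\sigma$-compact subset of $X^*$. Then $X^*\setminus F$ is the sum of the ranges of two subdifferentials if and only if it is weak\* analytic. One function can be taken continuous, and the range of the sum can be given empty interior. In particular, the sum of the ranges may miss exactly one point and, when $X^*$ is also separable, its interior may be any open set.

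*Key words and phrases.* Subdifferential, range of an operator, Brézis–Haraux approximation, nonreflexive space, analytic set

## 1 Introduction

The theorem of Brézis and Haraux ([7]) says that, for suitable monotone operators on a Hilbert space, the range of the sum and the sum of the ranges have the same closure and the same interior. In general Banach spaces the statement about interiors becomes a chain of inclusions. Boţ, Grad and Wanka ([6]) proved, under closedness-type constraint qualifications, that
$$\operatorname{int}R(\partial(f\circ A))\subseteq \operatorname{int}A^*(R(\partial f))\subseteq \operatorname{int}D(\partial(f\circ A)^*) \tag{1}$$
and
$$\operatorname{int}R(\partial(g+h))\subseteq \operatorname{int}\big(R(\partial g)+R(\partial h)\big)\subseteq \operatorname{int}D(\partial(g+h)^*), \tag{2}$$
where $f,g,h$ are proper, convex and lower semicontinuous and $A$ is linear and continuous. In reflexive spaces the three sets in each chain coincide and are convex. Yao ([15]) recovered the Brézis–Haraux equalities in arbitrary Banach spaces for ultramaximally monotone sums.

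The closest earlier counterexamples concern a single range. Fitzpatrick found a continuous convex function on $c_0$ whose subdifferential has a range with nonconvex interior ([14]), and this example is used in [6] to show that the second inclusion in (2) can be strict. Borwein, Fitzpatrick and Vanderwerff ([5]) obtained such functions on every nonreflexive space. Every nonreflexive space can also be renormed so that the range of the duality mapping has empty interior (Acosta and Kadets [1], after Acosta and Ruiz Galán [2]) or is not Borel (Kaufman [10]; see also Kurka [12]).

Each of these results exhibits one kind of irregularity. Here we prescribe the set itself. On separable spaces we determine all the sets $A^*(R(\partial f))$ compatible with a given composite function $f\circ A$. For sums on a separable nonreflexive space, we determine which subsets of $\sigma$-compact sets can be the complement of $R(\partial g)+R(\partial h)$. In these examples the outer sets in (2) are $\emptyset$ and $X^*$, although $h$ is continuous everywhere. To our knowledge, even the possibility that $R(\partial g)+R(\partial h)=X^*\setminus\{0\}$ has not been observed before.

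Section 2 fixes the notation and proves two auxiliary statements. Section 3 treats compositions and Section 4 treats sums. Section 5 applies the latter to (2) and to an existence statement in [6], which turns out to fail in every nonreflexive space.

## 2 Preliminaries

All Banach spaces are real, and topological terms refer to the norm unless another topology is named. We write $B^*$ for the closed unit ball of $X^*$, and $D(T)$, $R(T)$ for the domain and range of an operator $T$. Let $\Gamma(X)$ be the set of proper convex lower semicontinuous functions on $X$. Their conjugates form the set $\Gamma^*(X)$ of proper convex weak\* lower semicontinuous functions on $X^*$. The subdifferential of $\varphi\in\Gamma^*(X)$ takes its values in $X^{**}$, and we put
$$D_X(\varphi)=\{y\in X^*:\partial\varphi(y)\cap X\neq\emptyset\}.$$
Thus $D_X(f^*)=R(\partial f)$ for $f\in\Gamma(X)$.

For a linear continuous $A:X\to Y$, $f\in\Gamma(Y)$ and $g,h\in\Gamma(X)$, with $f\circ A$ and $g+h$ proper, the hypotheses of (1) and (2) are, respectively,

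$(CQ)$ $\quad (A^*\times\mathrm{id}_{\mathbb R})(\operatorname{epi}f^*)$ is weak\* closed,

$(CQ^s)$ $\quad \operatorname{epi}g^*+\operatorname{epi}h^*$ is weak\* closed.

The first gives $\partial(f\circ A)=A^*\circ\partial f\circ A$ ([6, Proposition 1]). The second holds when $h$ is finite and continuous, by the Moreau–Rockafellar theorem.

Until the end of Section 4, $X$ is separable. Fix a sequence $(\bar x_n)$ dense in its unit ball and define on $X^*$
$$(y|y')=\sum_{n\ge1}4^{-n}\langle y,\bar x_n\rangle\langle y',\bar x_n\rangle,\qquad p(y)=(y|y)^{1/2}.$$
Then $p$ is a norm, $p\le\|\cdot\|$, and $p$ induces the weak\* topology on bounded sets. Each functional $(\cdot|y')$ is weak\* continuous.

**Definition 1.** A subset of $X^*$ is *weak\* analytic*, or briefly *analytic*, if it is empty or is the image of a continuous mapping $\mathbb N^{\mathbb N}\to(X^*,p)$.

The space $(X^*,p)$ is $\sigma$-compact, hence Borel in its completion. By the standard theory ([11]), its Borel sets are analytic, and so are countable unions, countable intersections and finite sums of analytic sets.

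**Lemma 1.** *If $Y$ is separable, $f\in\Gamma(Y)$ and $A:X\to Y$ is linear and continuous, then $A^*(R(\partial f))$ is analytic.*

**Proof.** Give the ball $kB_{Y^*}$ its weak\* topology. The set
$$\{(v,v^*)\in Y\times kB_{Y^*}:f(v)+f^*(v^*)\le\langle v^*,v\rangle\}$$
is closed in a Polish space, and $(v,v^*)\mapsto A^*v^*$ maps it continuously into $(X^*,p)$. Take the union of the images over $k\in\mathbb N$. □

**Definition 2.** A *compact seminorm* on $X^*$ is the support function of a nonempty compact convex symmetric subset of $X$.

The functions $p$ and $|\langle\cdot,x\rangle|$, $x\in X$, are compact seminorms. The class is closed under sums and positive multiples.

**Lemma 2.** *Let $\varphi\in\Gamma^*(X)$, let $U$ be a neighborhood of $y\in\operatorname{dom}\varphi$, and let $s$ be a compact seminorm.*

*(i) If $\varphi(y')\ge\varphi(y)-s(y'-y)$ for all $y'\in U$, then $y\in D_X(\varphi)$.*

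*(ii) Let $\Phi\in\Gamma^*(X)$ be a countable sum $\Phi=\sum_i t_i\max\{\varphi+\alpha_i,\beta_i\}$, where $t_i>0$ and the real functions $\alpha_i,\beta_i$ satisfy*
$$|\alpha_i(y')-\alpha_i(y)|,\ |\beta_i(y')-\beta_i(y)|\le c_i\,s(y'-y)\quad(y'\in U),\qquad c:=\sum_i t_ic_i<\infty .$$
*If $y\in D_X(\Phi)$ and $\varphi(y)+\alpha_k(y)>\beta_k(y)$ for some $k$, then $y\in D_X(\varphi)$.*

**Proof.** (i) The convex function $\varphi+s(\cdot-y)$ is minimal at $y$. Since $s$ is continuous, $0\in\partial\varphi(y)+\partial s(0)$. The compact set defining $s$ is weak\* closed in $X^{**}$, so it equals $\partial s(0)$. Hence $\partial\varphi(y)$ meets $X$.

(ii) Take $x\in\partial\Phi(y)\cap X$ and $y'$ near $y$ with $\varphi(y')\le\varphi(y)$. From $y$ to $y'$ the $i$-th maximum increases by at most $c_is(y'-y)$. By lower semicontinuity, the $k$-th maximum is still given by its first entry. Therefore
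$$\langle y'-y,x\rangle\le\Phi(y')-\Phi(y)\le t_k(\varphi(y')-\varphi(y))+c\,s(y'-y).$$
This gives the inequality in (i) for the compact seminorm $(cs+|\langle\cdot,x\rangle|)/t_k$. That inequality is trivial when $\varphi(y')>\varphi(y)$, so (i) applies. □

## 3 Prescribed ranges for a function composed with a linear mapping

Under $(CQ)$, the chain rule and the inequality $(f\circ A)^*(A^*v^*)\le f^*(v^*)$ show that $S=A^*(R(\partial f))$ and $f_0=f\circ A$ satisfy
$$R(\partial f_0)\subseteq S\subseteq\operatorname{dom}f_0^*. \tag{3}$$
There is no other restriction, whatever $f_0$ is. The idea of encoding an analytic set through attainment of suprema goes back to Kaufman ([10]).

**Theorem 1.** *Let $X$ be a separable Banach space, $f_0\in\Gamma(X)$ and $S\subseteq X^*$. There exist a Banach space $Y$, a linear continuous $A:X\to Y$ and $f\in\Gamma(Y)$ satisfying $(CQ)$ with*
$$f\circ A=f_0\quad\text{and}\quad A^*(R(\partial f))=S$$
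*if and only if (3) holds. One can take $Y$ separable if and only if, in addition, $S$ is analytic.*

**Proof.** Necessity follows from the remarks above and Lemma 1. Assume (3) and put $\varphi=f_0^*$. Note that $S\supseteq R(\partial f_0)\ne\emptyset$.

Choose a complete metric space $\Pi$, a surjection $\pi:\Pi\to S$ and successively finer partitions $\mathcal P_1,\mathcal P_2,\dots$ of $\Pi$ into nonempty closed cells such that

- each $\sigma\in\mathcal P_n$ has diameter at most $1/n$, and $\pi(\sigma)$ has $p$-diameter at most $1/n$;
- $\varphi\circ\pi$ is bounded above on each cell of $\mathcal P_1$.

For arbitrary $S$, take $\Pi=S$ with the discrete metric and the partitions into singletons. For analytic $S$ the partitions can be chosen countable. Indeed, write each nonempty set $S\cap\{\varphi\le k\}$, $k\in\mathbb N$, as a continuous image of a copy of $\mathbb N^{\mathbb N}$, let $\Pi$ be the disjoint union of these copies, and use sufficiently fine clopen partitions.

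Let $\mathcal T$ be the disjoint union of the $\mathcal P_n$, and write $|\sigma|=n$ for $\sigma\in\mathcal P_n$. Pick $y_\sigma\in\pi(\sigma)$, and let $M_\sigma=1+\sup\varphi(\pi(\sigma^1))$, where $\sigma^1\in\mathcal P_1$ contains $\sigma$. Put
$$\psi_\sigma=\max\{\varphi+|\sigma|\,p(\cdot-y_\sigma)-M_\sigma,\,0\},\qquad \omega_\sigma=2^{-|\sigma|}\big(|\sigma|+|\sigma|\,p(y_\sigma)+|M_\sigma|\big).$$
The function $\psi_\sigma$ vanishes on $\pi(\sigma)$.

Let $Z$ be the Banach space of families $(z_\sigma)_{\sigma\in\mathcal T}$ with $\|z\|=\sum\omega_\sigma|z_\sigma|<\infty$. It is separable when the partitions are countable. Put $m(z)=\sum_{|\sigma|=1}z_\sigma$ and consider the closed convex set
$$C=\Big\{z\in Z:\ z\ge0,\ m(z)\le1,\ z_\sigma=\sum_{\tau\subseteq\sigma,\ |\tau|=|\sigma|+1}z_\tau\ \text{ for all }\sigma\Big\}.$$
For $z\in C$ define, omitting the terms with zero coefficient,
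$$\varphi_z=(1-m(z))\varphi+\sum_\sigma2^{-|\sigma|}z_\sigma\psi_\sigma .$$
For $y\in\operatorname{dom}\varphi$ we have $2^{-|\sigma|}\psi_\sigma(y)\le(1+|\varphi(y)|+p(y))\,\omega_\sigma$. So there is $\zeta(y)\in Z^*$ with $\varphi_z(y)=\varphi(y)-\langle\zeta(y),z\rangle$ for all $z\in C$. Moreover, $\varphi_z\in\Gamma^*(X)$ and $\operatorname{dom}\varphi_z=\operatorname{dom}\varphi$.

Set $Y=X\times Z$, $Ax=(x,0)$ and
$$f(x,z)=\sup_{y\in\operatorname{dom}\varphi}\big\{\langle y,x\rangle+\langle\zeta(y),z\rangle-\varphi(y)\big\}\quad(z\in C),$$
with $f(x,z)=+\infty$ for $z\notin C$. Then $f\in\Gamma(Y)$ and $f\circ A=f_0$. We have $f^*(y,z^*)\ge\varphi(y)$ always, and $f^*(y,\zeta(y))\le\varphi(y)$ on $\operatorname{dom}\varphi$. Hence $(A^*\times\mathrm{id}_{\mathbb R})(\operatorname{epi}f^*)=\operatorname{epi}\varphi$, which gives $(CQ)$.

For $z\in C$ the conjugate of $f(\cdot,z)$ is $\varphi_z$. Thus $(y,z^*)\in\partial f(x,z)$ implies $x\in\partial\varphi_z(y)$. Conversely, if $x\in\partial\varphi_z(y)\cap X$, the supremum defining $f(x,z)$ is attained at $y$, so $(y,\zeta(y))\in\partial f(x,z)$. Therefore
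$$A^*(R(\partial f))=\bigcup_{z\in C}D_X(\varphi_z).$$

For $\nu\in\Pi$, let $z_\sigma=1$ if $\nu\in\sigma$ and $z_\sigma=0$ otherwise. Then $z\in C$, and the nonnegative function $\varphi_z$ vanishes at $\pi(\nu)$. So the union contains $S$.

Now suppose that $y\in D_X(\varphi_z)\setminus S$ for some $z\in C$. Write the first term of $\varphi_z$ using $\varphi=\max\{\varphi,\beta\}$, where $\beta<\varphi$ is affine and weak\* continuous. Since $\sum2^{-|\sigma|}|\sigma|z_\sigma\le2$, the function $\varphi_z$ has the form required in Lemma 2(ii). If $m(z)<1$, the first term supplies the strict inequality. If $m(z)=1$, there are nested cells $\sigma_n\in\mathcal P_n$ with $z_{\sigma_n}>0$, and they have a common point $\nu$. As $y\ne\pi(\nu)$, we get $np(y-y_{\sigma_n})\to\infty$, so $\psi_{\sigma_n}(y)>0$ for large $n$. In both cases Lemma 2(ii) yields $y\in D_X(\varphi)=R(\partial f_0)\subseteq S$, a contradiction. □

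## 4 Prescribed sums of the ranges of two subdifferentials

For sums there is no auxiliary space to choose. In addition, each point placed in $R(\partial g)$ contributes a whole translate of $R(\partial h)$ to the sum. Nevertheless, we have the following.

**Theorem 2.** *Let $X$ be a separable nonreflexive Banach space and let $F$ be contained in a $\sigma$-compact subset of $X^*$. The following are equivalent.*

*(a) $X^*\setminus F$ is analytic.*

*(b) There are $g,h\in\Gamma(X)$ with $R(\partial g)+R(\partial h)=X^*\setminus F$.*

*(c) There are $g\in\Gamma(X)$ and a continuous convex $h:X\to\mathbb R$ with*
$$\operatorname{int}R(\partial(g+h))=\emptyset,\qquad R(\partial g)+R(\partial h)=X^*\setminus F,\qquad D(\partial(g+h)^*)=X^*.$$

We shall make $R(\partial h)$ project onto $(-1,1)^{\mathbb N}$ and use these coordinates to build a closed set $P$ with $P+R(\partial h)=X^*\setminus F$. We then insert $P$ into a subdifferential range that avoids $F-R(\partial h)$.

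In this section $X$ is separable and nonreflexive. By a theorem of James ([9]) there are bounded sequences $(x_n)\subseteq X$ and $(x_i^*)\subseteq X^*$ with
$$\langle x_i^*,x_n\rangle=1\ \ (i\le n),\qquad\langle x_i^*,x_n\rangle=0\ \ (i>n). \tag{4}$$
If $X_0$ is the closed span of $(x_n)$, then
$$\lim_i\langle x_i^*,x\rangle=0\qquad(x\in X_0). \tag{5}$$

The first lemma is in the spirit of the constructions in [2] and [13].

**Lemma 3.** *For every $\sigma$-compact $E\subseteq X^*$ there is a Lipschitz function $\varphi\in\Gamma^*(X)$ such that $D_X(\varphi)$ misses $E$ and has empty interior.*

**Proof.** Write $E=\bigcup E_n$ with $E_n$ compact and increasing. Within this proof we may pass to a subsequence of the pairs $(x_n,x_n^*)$. By the Arzelà–Ascoli theorem and a diagonal argument, we arrange that
$$|\langle y,x_n\rangle-\lambda(y)|<1/n\quad(y\in E_n),\qquad\text{where }\lambda(y)=\limsup_n\langle y,x_n\rangle .$$
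Put $\psi_k(y)=\sup_{n\ge k}(\langle y,x_n\rangle-1/n)$ and $\varphi=\sum_{k\ge1}2^{-k}\psi_k$. We claim that $y\notin D_X(\varphi)$ whenever, for some $k$,
$$\langle y,x_n\rangle-1/n<\lambda(y)\quad\text{for all }n\ge k. \tag{6}$$

Suppose that $x\in\partial\varphi(y)\cap X$. Since $\varphi$ is invariant under translations by $X_0^\perp$, we have $x\in X_0$. Fix $i$ and replace $y$ by $y-tx_i^*$, $t>0$. No $\psi_l$ increases. By (4) and (6), $\psi_k$ decreases by exactly $t$ when $t$ is small. The subgradient inequality gives $\langle x_i^*,x\rangle\ge2^{-k}$ for all $i$, contrary to (5). This proves the claim.

Every point of $E$ satisfies (6) for some $k$. For arbitrary $y\in X^*$, let $\lambda_n=\sup_{l\ge n}\langle y,x_l\rangle$ and
$$y_k=y+\sum_{i>k}(\lambda_{i-1}-\lambda_i)x_i^*.$$
Then $y_k\to y$. For $n\ge k$ we have $\langle y_k,x_n\rangle=\langle y,x_n\rangle+\lambda_k-\lambda_n\le\lambda_k=\lambda(y_k)$. So $y_k$ satisfies (6), and the complement of $D_X(\varphi)$ is dense. □

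The next lemma inserts a closed set into a range. It uses a variant of Asplund's observation ([3]) that $\|\cdot\|^2-\operatorname{dist}^2(\cdot,P)$ is convex in a Hilbert space.

**Lemma 4.** *Let $\varphi\in\Gamma^*(X)$ be Lipschitz and let $P\subseteq X^*$ be nonempty and $p$-closed. Let $a$ be a supremum of weak\* continuous affine functions, finitely many of which suffice on each bounded set, and assume that $a\ge\varphi$ on $P$. Then there are a finite-valued $\Phi\in\Gamma^*(X)$ and $c>0$ such that*
$$P\subseteq D_X(\Phi)\subseteq P\cup D_X(\varphi),$$
*and $\Phi(y)\le\Phi(0)+c\|y\|$ whenever $a(y)\le a(0)$.*

**Proof.** Put
$$\gamma(y)=\sqrt{1+p(y)^2},\qquad\ell(y)=\sup_{w\in P}\frac{1+(y|w)}{\gamma(w)}.$$
Both functions belong to $\Gamma^*(X)$ and are $1$-Lipschitz for $p$. The Cauchy–Schwarz inequality in $\mathbb R\times(X^*,p)$ gives $\ell\le\gamma$, with equality on $P$. Conversely, if $\ell(y)=\gamma(y)$, there are $w_n\in P$ for which the unit vectors $(1,w_n)/\gamma(w_n)$ converge to $(1,y)/\gamma(y)$. Then $p(w_n-y)\to0$, so $y\in P$.

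Define
$$\Phi=\sum_{n\ge1}2^{-n}\max\{\varphi+n\gamma,\ a+n\ell\}.$$
This function is finite and convex. It is weak\* lower semicontinuous because the maxima are, and they have a common weak\* continuous affine minorant. The growth estimate holds with $c=\operatorname{Lip}(\varphi)+2$.

We have $\Phi\ge a+2\ell$, with equality on $P$, so Lemma 2(i) gives $P\subseteq D_X(\Phi)$. If $y\notin P$, then $\varphi(y)+n\gamma(y)>a(y)+n\ell(y)$ for large $n$. Near $y$ the function $a$ is Lipschitz for a compact seminorm $s_0$. Lemma 2(ii), with $s=s_0+p$ and $c_n=n$, gives the other inclusion. □

We also need a general position statement, analogous to von Neumann's theorem on disjoint operator ranges (see [8]).

**Lemma 5.** *If $E,G\subseteq X^*$ are $\sigma$-compact, there is an automorphism $T$ of $X$ with $T^*(G)\cap E\subseteq\{0\}$.*

**Proof.** The set $G\setminus\{0\}$ is $\sigma$-compact, and the automorphisms form a nonempty open set of operators. By Baire's theorem it suffices to show that, for compact sets $E_1$ and $G_1\not\ni0$, the open set $\{T:T^*(G_1)\cap E_1=\emptyset\}$ is dense.

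Choose $v_1,\dots,v_r\in X$ with $\max_i|\langle y,v_i\rangle|\ge1$ on $G_1$. Given $T$ and $\delta>0$, take a finite-dimensional $M\subseteq X^*$ such that every point of $E_1-T^*(G_1)$ has distance less than $\delta$ from $M$. Lifting an Auerbach basis of an $r$-dimensional subspace of $X^*/M$, we obtain $y_1,\dots,y_r$ of norm at most $2$ with $\operatorname{dist}(\sum t_iy_i,M)\ge\max|t_i|$ for all scalars $t_i$.

Put $T_\delta=T+\delta\sum_i\langle y_i,\cdot\rangle v_i$. For $y\in G_1$ we have $\operatorname{dist}(T_\delta^*y-T^*y,M)\ge\delta$, so $T_\delta^*y\notin E_1$. Finally, $\|T_\delta-T\|\le2\delta\sum\|v_i\|$. □

We now construct the pieces of $h$. Put $u_n=x_{2n+1}-x_{2n}$ and $e_n=x^*_{2n+1}-x^*_{2n+2}$. By (4),
$$\langle e_i,u_n\rangle=\delta_{in},\qquad\langle e_i,x_{2n}\rangle=0,\qquad\langle x_{2i}^*,u_n\rangle=0.$$
Relabel the pairs $(u_n,e_n)$ as $(u_{m,j},e_{m,j})$, $m\ge1$, $j\ge0$. Let $(y_i)$ be a bounded sequence consisting of all the $x^*_{2i}$ and of countably many functionals whose common kernel is $X_0$. The operator
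$$J:X\to\ell^2,\qquad Jx=(2^{-i}\langle y_i,x\rangle)_i,$$
is compact and vanishes at every $u_{m,j}$. Let $C$ be the closed convex hull of $(Jx_{2n})$, let $\xi$ be a cluster point of this sequence, and put
$$C_j=(1-2^{-j})C+2^{-j}\xi,\qquad\rho_j(x)=\operatorname{dist}(Jx,C_j)\qquad(j\ge1).$$
Each $\rho_j$ is strictly positive on $X$. Indeed, $Jx\in C_j$ would give $x\in X_0$ and $\langle x_{2i}^*,x\rangle\ge2^{-j}$ for all $i$, contrary to (5).

The sets
$$Q_m=2^{-m}\Big\{\sum_{j\ge1}2^{-j}t_je_{m,j}+J^*\eta:\ |t_j|\le1,\ \|\eta\|\le1\Big\}$$
are compact, convex and symmetric. Their diameters tend to $0$, and their elements vanish at every $u_{i,0}$. Choose $k_m=\alpha_me_{m,0}$ with $\alpha_m>0$ so large that every $y$ in the weak\* compact set $W_m=mB^*-k_m-Q_m$ satisfies
$$p(y)\ge m,\qquad\langle y,u_{m,0}\rangle\le-m\|u_{m,0}\|-1. \tag{7}$$
Define
$$h_m(x)=\langle k_m,x\rangle+\sum_{j\ge1}2^{-m-j}\sqrt{\langle e_{m,j},x\rangle^2+\rho_j(x)^2},\qquad K_m=R(\partial h_m),$$
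$$K=\operatorname{conv}\Big(\{0\}\cup\bigcup_mK_m\Big),\qquad\widehat K=\operatorname{conv}\Big(\{0\}\cup\bigcup_m(k_m+Q_m)\Big),$$
and introduce the coordinates $z_{m,j}(y)=2^{m+j}\langle y,u_{m,j}\rangle$ for $m,j\ge1$.

**Lemma 6.** *The functions $h_m$ are convex, Lipschitz and Gâteaux differentiable, and $K_m\subseteq k_m+Q_m$. Moreover,*

*(i) $|z_{m,j}(k)|<1$ for all $k\in K$ and $m,j\ge1$;*

*(ii) for every $m$ and $(\tau_j)\in(-1,1)^{\mathbb N}$ there is $k\in K_m$ with $z_{m,j}(k)=\tau_j$ for all $j\ge1$.*

**Proof.** The $j$-th square root is the distance from $(\langle e_{m,j},x\rangle,Jx)$ to $\{0\}\times C_j$ in the Hilbert space $\mathbb R\times\ell^2$. It is therefore convex and Lipschitz, uniformly in $j$. Since it never vanishes, it is differentiable, with derivative $t_je_{m,j}+J^*\eta_j$, where
$$t_j=\frac{\langle e_{m,j},x\rangle}{\sqrt{\langle e_{m,j},x\rangle^2+\rho_j(x)^2}}\in(-1,1),\qquad\|\eta_j\|\le1.$$
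Termwise differentiation gives $h_m'(x)\in k_m+Q_m$ and $z_{m,j}(h_m'(x))=t_j$. As $z_{m,j}$ vanishes on $K_i$ for $i\ne m$, (i) follows.

For (ii), choose $n_j$ with $\|Jx_{2n_j}-\xi\|\le(1-\tau_j^2)^{1/2}$ and put $w=\sum_{j\ge1}2^{-j}x_{2n_j}$. Since $\sum_{i\ne j}2^{-i}Jx_{2n_i}\in(1-2^{-j})C$, we have $\rho_j(w)\le2^{-j}(1-\tau_j^2)^{1/2}$. Hence the series in
$$x=w+\sum_{j\ge1}\frac{\tau_j\,\rho_j(w)}{\sqrt{1-\tau_j^2}}\,u_{m,j}$$
converges. We have $Jx=Jw$ and $\langle e_{m,j},w\rangle=0$, so $t_j=\tau_j$ at this point $x$. □

**Proof of Theorem 2.** Clearly (c) implies (b), and (b) implies (a) by Lemma 1. Assume (a), and let $F'\supseteq F$ be nonempty and $\sigma$-compact.

*Step 1. Decomposition of $X^*\setminus F$.* The set $\widehat K$ and its linear span $E$ are $\sigma$-compact. If $T$ is an automorphism of $X$ and $g,h$ satisfy (c) for $T^*(F)$, then $g\circ T^{-1},h\circ T^{-1}$ satisfy it for $F$. Condition (a) is also invariant under $T^*$. By Lemma 5 we may therefore assume that $(F'-F')\cap E=\{0\}$. Every point of $F'+E$ is then uniquely of the form $d+w$ with $d\in F'$ and $w\in E$.

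Put
$$G_m=k_m+Q_m-\widehat K,\qquad S_m=mB^*\setminus(F+G_m).$$
The set $G_m$ is $\sigma$-compact and $0\in G_m\subseteq E$. By uniqueness of the decomposition,
$$X^*\setminus(F+G_m)=\big(X^*\setminus(F'+G_m)\big)\cup\big((F'\setminus F)+G_m\big),$$
so $S_m$ is analytic.

A nonzero $w\in E$ lies in only finitely many $G_m$. To see this, note that $\langle w,u_{m,0}\rangle=0$ for large $m$. Suppose that for such an $m$
$$w=k_m+q-\sum_it_i(k_i+q_i),\qquad q\in Q_m,\ q_i\in Q_i,\ t_i\ge0,\ \sum_it_i\le1.$$
Evaluation at $u_{m,0}$ gives $t_m=1$, so $w\in2Q_m$. This is impossible for large $m$. Using uniqueness once more, we obtain
$$\bigcup_mS_m=X^*\setminus F. \tag{8}$$

*Step 2. Construction of $P$.* For each $m$ we find a weak\* compact $P_m\subseteq W_m$ such that
$$S_m\subseteq P_m+K_m,\qquad(P_m+K)\cap F=\emptyset,\qquad z_{m,1}(P_m)\subseteq\mathbb Z. \tag{9}$$
If $S_m=\emptyset$, take $P_m=\emptyset$. Otherwise let $\pi:\mathbb N^{\mathbb N}\to S_m$ be a $p$-continuous surjection, and abbreviate $z_j=z_{m,j}$.

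Write $F'=\bigcup_nF^n$ and $G_m=\bigcup_nG^n$ as increasing unions of compact sets, and enumerate the integers $j\ge2$ bijectively as $j(n,i)$, $n,i\ge1$. Addition is a homeomorphism of $F^n\times G^n$ onto $F^n+G^n$, and on this compact set the norm and $p$ induce the same topology. For $j=j(n,i)$, Tietze's theorem gives a $p$-continuous $\zeta_j:X^*\to\mathbb R$ with
$$\zeta_j(d+w)=z_j(w)\qquad(d\in F^n,\ w\in G^n).$$
For $\nu\in\mathbb N^{\mathbb N}$, use Lemma 6(ii) to choose $k(\nu)\in K_m$ such that $z_1(k(\nu))$ is the fractional part of $z_1(\pi(\nu))$ and, for $j=j(n,i)$,
$$z_j(k(\nu))=\begin{cases}\ \ \nu_i/(\nu_i+1),&\text{if }\zeta_j(\pi(\nu))\le0,\\-\nu_i/(\nu_i+1),&\text{if }\zeta_j(\pi(\nu))>0.\end{cases} \tag{10}$$
Let $P_m$ be the weak\* closure of $\{\pi(\nu)-k(\nu):\nu\in\mathbb N^{\mathbb N}\}$. It lies in $W_m$ and has the first and third properties in (9).

Suppose that $y\in P_m$, $k\in K$ and $d=y+k\in F$. Since $W_m$ is weak\* metrizable and $Q_m$ is compact, there is a sequence $(\nu^l)$ such that $\pi(\nu^l)-k(\nu^l)\to y$ weak\* and $k(\nu^l)\to k'\in k_m+Q_m$ in norm. Then $\pi(\nu^l)$ converges for $p$ to
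$$v=y+k'=d+(k'-k)\in F+G_m .$$
Choose $n$ with $d\in F^n$ and $k'-k\in G^n$. For every $i$ and $j=j(n,i)$ we have
$$\zeta_j(v)=z_j(k')-z_j(k),\qquad|z_j(k)|<1,\qquad|z_j(k')|\le1 .$$
If $z_j(k')=1$, then $\zeta_j(v)>0$, and (10) gives $z_j(k(\nu^l))\le0$ for large $l$, which is absurd. The value $-1$ is excluded in the same way. Hence
$$\lim_l\frac{\nu^l_i}{\nu_i^l+1}=|z_j(k')|<1,$$
so $(\nu_i^l)_l$ is eventually constant. As this holds for every $i$, the sequence $(\nu^l)$ converges to some $\nu\in\mathbb N^{\mathbb N}$. Thus $v=\pi(\nu)\in S_m$, contradicting $v\in F+G_m$. This proves (9).

Put $P=\bigcup_mP_m$. It is nonempty by (8) and (9), because $X^*$ is not $\sigma$-compact. It is $p$-closed, and hence closed, by (7). It lies in countably many closed hyperplanes by (9), so it is nowhere dense.

*Step 3. The function $g$.* Apply Lemma 3 to the $\sigma$-compact set $F'-\widehat K$ to obtain $\varphi$. Put
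$$a_m(y)=\Big(m+\sup_{W_m}|\varphi|\Big)\big(-\langle y,u_{m,0}\rangle-m\|u_{m,0}\|\big)-m,\qquad a=\sup_ma_m .$$
By (7), $a_m\ge\varphi$ on $W_m$. Also $a_m\le-m$ on $mB^*$, so finitely many $a_m$ suffice on each bounded set. Take $\Phi$ and $c$ from Lemma 4, and let $g\in\Gamma(X)$ satisfy $g^*=\Phi$. Then
$$P\subseteq R(\partial g)\subseteq P\cup D_X(\varphi). \tag{11}$$

For $k\in\widehat K$ we have $\langle k,u_{m,0}\rangle\ge0$ for all $m$, so $a(tk)\le a(0)$ for $t>0$. Hence, for $x\in\operatorname{dom}g$,
$$t\langle k,x\rangle\le g(x)+\Phi(tk)\le g(x)+\Phi(0)+ct\|k\|.$$
Letting $t\to\infty$ gives $\langle k,x\rangle\le c\|k\|$. By convexity,
$$h_m(x)\le h_m(0)+\langle h_m'(x),x\rangle\le h_m(0)+c\sup_{k\in K_m}\|k\| .$$
Thus each $h_m$ is bounded above on $\operatorname{dom}g$.

*Step 4. The function $h$.* Choose $b_m$ larger than the supremum of $h_m$ over $\operatorname{dom}g\cup\{x:\|x\|\le m\}$, and put
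$$h=\max\Big\{0,\ \sup_m(h_m-b_m)\Big\}.$$
On each ball this is a finite maximum. So $h$ is convex and continuous, and $R(\partial h)\subseteq K$ by the formula for the subdifferential of a maximum. Translation by $tu_{m,0}$ increases $h_m$ by $t\alpha_m$, while leaving $h_m'$ and all the other $h_i$ unchanged. For given $x$ and large $t$ we therefore have $h_m'(x)\in\partial h(x+tu_{m,0})$. Consequently,
$$\bigcup_mK_m\subseteq R(\partial h)\subseteq K. \tag{12}$$

By (8), (9), (11) and (12), the set $R(\partial g)+R(\partial h)$ contains $X^*\setminus F$. It misses $F$, because both $P+K$ and $D_X(\varphi)+\widehat K$ do.

Finally, $h$ vanishes on $\operatorname{dom}g$, so $g+h=g$. Since $P$ is nowhere dense and $D_X(\varphi)$ has empty interior, (11) gives $\operatorname{int}R(\partial(g+h))=\emptyset$. The function $(g+h)^*=\Phi$ is finite, convex and lower semicontinuous on $X^*$. It is thus continuous and everywhere subdifferentiable. □

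*Remark 1.* Some restriction on the size of $F$ is needed. The closure of $R(\partial g)+R(\partial h)$ is always convex, so $F$ cannot be a ball, for example. Theorem 2 does not classify the omitted sets that lie in no $\sigma$-compact set.

## 5 Applications

### 5.1 The middle term of the approximation

The example used in [6] shows that the middle set in (2) need not be convex. On $c_0$, the space of that example, it can in fact be any open set.

**Corollary 1.** *Let $X$ be separable and nonreflexive.*

*(i) Statement (c) of Theorem 2 holds for every $\sigma$-compact $F\subseteq X^*$, in particular for every countable $F$.*

*(ii) If $V\subseteq X^*$ is open and has separable complement, there are $g,h\in\Gamma(X)$, with $h$ finite and continuous, for which the three sets in (2) are $\emptyset$, $V$ and $X^*$. When $X^*$ is separable, this applies to every open $V$.*

**Proof.** In (i) the set $X^*\setminus F$ is Borel for $p$, hence analytic. For (ii), take for $F$ a countable dense subset of $X^*\setminus V$. □

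**Corollary 2.** *A separable Banach space $X\ne\{0\}$ is nonreflexive if and only if $R(\partial g)+R(\partial h)=X^*\setminus\{0\}$ for some $g,h\in\Gamma(X)$.*

**Proof.** One implication is Corollary 1(i). Suppose that $X$ is reflexive and that such $g,h$ exist. By convexity, $\operatorname{dom}g^*+\operatorname{dom}h^*=X^*$. The Attouch–Brézis theorem ([4]) gives the subdifferential sum rule whenever the difference of the domains is the whole space, so it applies to $g^*$ and $h^*(-\,\cdot)$. Their sum is proper, convex and lower semicontinuous, hence subdifferentiable at some $y$. Thus $y\in D(\partial g^*)=R(\partial g)$ and $-y\in D(\partial h^*)=R(\partial h)$, a contradiction. □

### 5.2 Nonexistence of solutions to an optimization problem

Theorem 3 of [6] asserts that, in any Banach space, $(CQ^s)$ and $0\in\operatorname{int}(R(\partial g)+R(\partial h))$ force $g+h-x^*$ to attain its infimum for all $x^*$ near $0$. The argument there produces a subgradient of $(g+h)^*$, which lies in $X^{**}$. It is valid in reflexive spaces, and the conclusion fails in all others.

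**Corollary 3.** *On every nonreflexive Banach space $X$, separable or not, there are $g,h\in\Gamma(X)$ such that $g+h$ is proper, $(CQ^s)$ holds and $R(\partial g)+R(\partial h)=X^*$, while $g+h-x^*$ has no minimizer for all $x^*$ in a dense set containing $0$.*

**Proof.** Take a separable nonreflexive closed subspace $X_1$ and apply Theorem 2 on it with $F=\emptyset$. After subtracting a continuous linear functional from $g$, we have $0\notin R(\partial(g+h))$. Extend $g$ and $h$ by $+\infty$ outside $X_1$.

The restriction mapping $r:X^*\to X_1^*$ is surjective, open and weak\* continuous. By the Hahn–Banach theorem, the new ranges of $\partial g$, $\partial h$ and $\partial(g+h)$ are the preimages of the old ones under $r$. Likewise, the new set $\operatorname{epi}g^*+\operatorname{epi}h^*$ is the preimage of the old one under $r\times\mathrm{id}_{\mathbb R}$. Hence $(CQ^s)$ holds, the sum of the ranges is $X^*$, and $R(\partial(g+h))$ has empty interior and misses $0$. The function $g+h-x^*$ has a minimizer exactly when $x^*\in R(\partial(g+h))$, which completes the proof. □
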